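\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uchi}{\underline{\chi}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1:}\par\smallskip}

\begin{document}
\title{The broadcast capacity region of a classical-quantum bidirectional relaying channel with an informed adaptive jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the broadcast phase of bidirectional relaying with a finite classical input alphabet and finite-dimensional quantum outputs. Boche, Cai, and Deppe determined its capacity region for a known memoryless channel and average error. We determine the region for deterministic codes and maximal error in the presence of a jammer. The jammer knows the messages, has no power constraint, may entangle his inputs, and may adapt them to the environment of all earlier channel uses. The result holds for any finite number of nodes, each of which knows some of the messages and decodes all the others. For an input distribution common to all nodes, the rate into each node is limited by the smaller of a worst-case Holevo quantity and the Shannon capacity of a graph within that distribution. The graph term is a multi-letter quantity in general. It has a single-letter form for perfect graphs, and it drops out when there is no jammer. We also express the zero-error region of the unjammed channel by graph capacities.
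\end{abstract}

\section{Introduction}

A relay allows two nodes of a quantum network to exchange classical messages when no direct link between them is available. In the two-phase decode-and-forward protocol, the relay first learns both messages and then broadcasts one signal. Each node uses its own message as side information to extract the other message from this signal.

For classical channels, the capacity region of the broadcast phase was found in \cite{OSBB} (cf.\ also \cite{Tu}). Boche, Cai, and Deppe \cite{BCD} found it for a known memoryless classical-quantum channel with average error. They left the maximal error criterion open, and they pointed to channel uncertainty as an important feature of relay networks.

In this paper we treat these two problems together. The channel is influenced by a jammer who knows the code and the messages. He may use a quantum memory of any dimension and inputs which are entangled over all channel uses. After each use he may receive its environment; for a classical channel this includes the outputs. The relay uses a deterministic code, and every message has to be decoded reliably under every such attack.

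Theorem \ref{main} gives the capacity region of this model, for a finite input alphabet, finite-dimensional outputs, and a jammer without power constraint. For two nodes it is the union, over all input distributions $P$, of the rectangles
\[
R_k\le\min\{\uchi_k(P),\ \Theta(G_k,P)\},\qquad k=1,2 .
\]
Here $\uchi_k$ is the smallest Holevo quantity which the jammer can produce at node $k$. The graph $G_k$ joins two letters if he can make them look identical at that node, and $\Theta(G_k,P)$ is its Shannon capacity within the distribution $P$. The converse uses product states only, so entanglement and adaptivity do not reduce the region. The theorem covers any finite number of nodes, provided that each node decodes all messages which it does not know. Without a jammer it gives the region of \cite{BCD}, with maximal error.

We compare this with earlier work on jammed channels. The classical arbitrarily varying bidirectional broadcast channel was solved for average error and a jammer who does not know the messages (cf.\ \cite{SB}). For a classical-quantum channel with one receiver and a classical jammer who knows the code word, the capacity is $\max_P\uchi(P)$ if sender and receiver share a secret key \cite{BCC}. Entangled jammers were treated in \cite{BDNW} and \cite{CYB}, with one receiver and with shared or private randomness that is hidden from the jammer. Our codes use no such resource.

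For deterministic codes and maximal error, Csisz\'ar and K\"orner \cite{CK} proved a lower bound for one classical receiver, following \cite{AWo} and \cite{A80}. It has the shape of the formula above, with a Gilbert--Varshamov type exponent in place of $\Theta$. Ahlswede \cite{A70} showed that this problem contains the zero-error capacity problem. A graph capacity therefore cannot be avoided in a general answer, and we do not claim a method for computing it. The zero-error capacity for one common message and several receivers is due to Gargano, K\"orner, and Vaccaro \cite{GKV}.

Our proof has three parts.
\begin{enumerate}
\item We construct one code which separates the messages in all graphs $G_k$ (Lemma \ref{sep}). This extends \cite{GKV} to receivers with side information. The idea of using the first differing block for one graph and the last differing block for another is taken from that line of work.
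\item We send each message twice, in the manner of block Markov coding (cf.\ \cite{CE}). The message first selects a permutation of the preceding code word, and it then selects a code word of its own. The first transmission leaves few candidates, and the second decides between them. Since the decision comes later in time, an adaptive jammer cannot choose his candidate after seeing the noise which affects it.
\item We merge the tests for single candidates and the tests between pairs of candidates into one measurement (Lemma \ref{dec}). Classically one can form a list and compare its members (cf.\ \cite{A80}, \cite{CK}, and \cite{A93}). Our tests do not commute, and we replace this procedure by an operator construction which generalizes sequential decoding (cf.\ \cite{GLM} and \cite{Gao}).
\end{enumerate}
Our description of the jammer through conditional states follows the approach to adversarial hypothesis testing in \cite{BHLP} (cf.\ also \cite{FFF}).

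\section{Basic definitions}

\subsection{A two-phase protocol}

There are $K$ nodes, one relay, and finite message sets $M_1,\dots,M_L$. We write $M=M_1\times\dots\times M_L$. In the multiple-access phase the messages are sent to the relay (cf.\ \cite{Wi}). We do not analyze this phase. As in the main theorem of \cite{BCD}, we assume that the relay knows the tuple $m\in M$ when the broadcast phase begins.

Node $k$ has to decode the messages with indices in a nonempty set $U_k\subset\{1,\dots,L\}$, and it knows all other messages. A \emph{$k$-slice} is a subset of $M$ obtained by fixing the coordinates outside $U_k$. Thus node $k$ knows the $k$-slice which contains $m$, and it has to find $m$ in this slice. For $R\in[0,\infty)^L$ we put $R(U_k)=\sum_{l\in U_k}R_l$. Bidirectional relaying is the case $K=L=2$, $U_1=\{1\}$, $U_2=\{2\}$.

\subsection{Notations and communication scenarios}

Logarithms are natural. We denote the set of states on a Hilbert space $H$ by $\mathcal S(H)$, the von Neumann entropy by $S(\rho)$, and the relative entropy by $S(\rho\|\sigma)$. For a Hermitian operator $A$, expressions such as $\{A>a\}$ denote spectral projectors. Identity factors in tensor products are often omitted.

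The input alphabet $X$ of the relay is finite. The set of words of length $n$ and type $Q$ is $\T^n_Q$. The permutations of the positions act transitively on it. There are at most $(n+1)^{|X|}$ types, and $Q^n(\T_Q^n)\ge(n+1)^{-|X|}$ if $\T^n_Q\ne\emptyset$. For $V:X\to\mathcal S(H)$ the Holevo quantity is
\[
\chi(P;V)=S\Big(\sum_xP(x)V(x)\Big)-\sum_xP(x)S(V(x)).
\]

Node $k$ has a finite-dimensional output space $H_k$, and $H=H_1\otimes\dots\otimes H_K$. A \emph{jammed classical-quantum broadcast channel} is a family $\W$ of nonempty compact convex sets $\W(x)\subset\mathcal S(H)$, $x\in X$. The set $\W(x)$ consists of the outputs which the jammer can cause when $x$ is sent. We write $\W_k(x)$ for the set of their marginals on $H_k$. There is no jammer if every $\W(x)$ has one element.

A state $\rho\in\mathcal S(H^{\otimes n})$ is \emph{admissible} for $x^n$ if, for every $i$ and every operator $E\ge0$ on the first $i-1$ positions,
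\begin{equation}\label{adm}
\tr_{\ne i}\big[(E\otimes\id)\rho\big]\in\{c\,\omega:\ c\ge0,\ \omega\in\W(x_i)\}.
\end{equation}
Here $\tr_{\neq i}$ traces out all positions except the $i$th. The \emph{product attacks} $\omega_1\otimes\dots\otimes\omega_n$ with $\omega_i\in\W(x_i)$ are admissible.

Condition (\ref{adm}) covers the following scenario. The letter $x$ selects a quantum channel from a system $J$ of the jammer, of arbitrary dimension, to $H$ and an environment. Let $\W(x)$ be the closure of the set of its outputs on $H$. At time $i$ the jammer, who knows $x^n$, prepares $J$ by an arbitrary operation on his memory and on all earlier environments. This operation does not act on the earlier outputs. Conditioning on a measurement of these outputs therefore leaves $J$ in a subnormalized state, and (\ref{adm}) follows. Entangled jammers and arbitrarily varying channels with classical state sequences are special cases.

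We use two properties of admissible states.
\begin{itemize}
\item[(A1)] If $\Phi$ is a quantum channel and $\rho$ is admissible for $x^n$, then $\Phi^{\otimes n}(\rho)$ is admissible for $x^n$ with respect to the sets $\Phi(\W(x))$. This holds because the adjoint of $\Phi^{\otimes(i-1)}$ preserves positivity. It applies in particular to the marginal at node $k$.
\item[(A2)] Let $I$ be an interval of positions, and let $E\ge0$ act on the positions before $I$, with $\tr\rho E>0$. If $\rho$ is admissible for $x^n$, then the conditional state $\tr_{\notin I}[E\rho]/\tr\rho E$ is admissible for the subword $x_I$. This is (\ref{adm}) for operators of the form $E\otimes E'$.
\end{itemize}

The worst-case Holevo quantity of node $k$ is
\[
\uchi_k(P)=\min\{\chi(P;V):\ V(x)\in\W_k(x)\text{ for all }x\in X\}.
\]
The \emph{confusability graph} $G_k$ has vertex set $X$. Two distinct letters $x,x'$ are adjacent if $\W_k(x)\cap\W_k(x')\ne\emptyset$.

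For a graph $G$ on $X$ and words $u,u'\in X^n$, let $d_G(u,u')$ be the number of positions at which their letters are distinct and nonadjacent. A set of words is \emph{$G$-independent} if $d_G\ge1$ for any two distinct members. Let $\alpha_n(G,P,\eta)$ be the largest size of a $G$-independent set of words of length $n$ whose types are within $\eta$ of $P$ in the maximum norm. The capacity of $G$ within $P$ (cf.\ \cite{CK}) is
\[
\Theta(G,P)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\frac1n\log\alpha_n(G,P,\eta).
\]

\subsection{Code concepts}

A deterministic code of length $N$ consists of a map $w:M\to X^N$ and operators $D^{(k)}_m\ge0$ on $H_k^{\otimes N}$, such that $\sum_{m\in F}D_m^{(k)}\le\id$ for every $k$ and every $k$-slice $F$. The error of the tuple $m$ is
\[
e(m)=\max_k\ \sup_\rho\big(1-\tr\rho D_m^{(k)}\big),
\]
where $\rho$ runs through the states admissible for $w(m)$. We write $e^{\otimes}(m)$ if $\rho$ runs through the product attacks only. The \emph{maximal error} is $\max_m e(m)$, and the \emph{average error} is $|M|^{-1}\sum_me(m)$. Under both criteria the attack may depend on the messages.

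A tuple $R$ is \emph{achievable} if for all $\varepsilon,\zeta>0$ and all sufficiently large $N$ there is a code with error at most $\varepsilon$ and $\frac1N\log|M_l|\ge R_l-\zeta$ for all $l$. The \emph{capacity region} is the set of achievable tuples.

\section{The capacity region of the jammed bidirectional relaying channel}

We first recall the result which we extend. It is not used in our proof.

\begin{lemma}[\cite{BCD}, Theorem 1]\label{old}
Consider bidirectional relaying without a jammer, with marginal channels $W_1$ and $W_2$. The capacity region of the broadcast phase with average error is the union over $P$ of the sets of rate pairs with $R_1\le\chi(P;W_1)$ and $R_2\le\chi(P;W_2)$.
\end{lemma}

\begin{theorem}\label{main}
Let $\W$ be a jammed classical-quantum broadcast channel with a finite input alphabet $X$ and $K$ finite-dimensional outputs. Let node $k$ decode the messages in $U_k$ and know all others. Define
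\[
\mathcal R(\W)=\bigcup_P\Big\{R\in[0,\infty)^L:\ R(U_k)\le\min\{\uchi_k(P),\Theta(G_k,P)\}\text{ for }k=1,\dots,K\Big\},
\]
where $P$ runs through the probability distributions on $X$.
\begin{itemize}
\item[(a)] For every $R\in\mathcal R(\W)$ and $\zeta>0$ there is a $c>0$ such that, for all sufficiently large $N$, there is a deterministic code of length $N$ with $\frac1N\log|M_l|\ge R_l-\zeta$ for all $l$ and $\max_me(m)\le e^{-cN}$.
\item[(b)] Let $\varepsilon<\frac12$ and $R\in[0,\infty)^L$. Suppose that a sequence of deterministic codes with lengths $N\to\infty$ satisfies $|M|^{-1}\sum_me^\otimes(m)\le\varepsilon$ and $\liminf\frac1N\log|M_l|\ge R_l$ for all $l$. Then $R\in\mathcal R(\W)$.
\end{itemize}
Hence $\mathcal R(\W)$ is the capacity region with maximal error and with average error. This remains true for every class of admissible attacks which contains the product attacks.
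\end{theorem}

\noindent\textit{Proof.} We begin with the converse (b). Fix $\lambda\in(\varepsilon,\frac12)$. By Markov's inequality, at least a fraction $1-\varepsilon/\lambda$ of the tuples satisfy $e^\otimes(m)\le\lambda$. Hence there is a type $P_N$ such that at least a fraction
\[
\mu_N=(1-\varepsilon/\lambda)(N+1)^{-|X|}
\]
of the tuples satisfy both $e^\otimes(m)\le\lambda$ and $w(m)\in\T^N_{P_N}$. We pass to a subsequence on which $P_N\to P$. Note that $P$ does not depend on the node.

Fix $k$. The $k$-slices partition $M$, so some $k$-slice $F$ contains a set $F'$ of such tuples with $|F'|\ge\mu_N|F|$. In particular, $\liminf\frac1N\log|F'|\ge R(U_k)$.

Suppose that distinct $m,m'\in F'$ have $d_{G_k}(w(m),w(m'))=0$. For each position we can then choose a state in $\W_k(w(m)_i)\cap\W_k(w(m')_i)$. The product $\omega$ of these states can be produced at node $k$ from both code words. This gives $1\ge\tr\omega(D^{(k)}_m+D^{(k)}_{m'})\ge2(1-\lambda)>1$, a contradiction. Thus $w$ maps $F'$ injectively onto a $G_k$-independent set, and $R(U_k)\le\Theta(G_k,P)$.

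For the other bound we use the standard R\'enyi divergence argument (cf.\ \cite{ON}). Fix $V$ with $V(x)\in\W_k(x)$, a positive definite state $\sigma$ on $H_k$, and $s\in(0,1]$. Some $m\in F'$ has $\tr\sigma^{\otimes N}D^{(k)}_m\le1/|F'|$. The quantity $\tr\rho^{1+s}\sigma^{-s}$ does not increase when a measurement is applied to both states \cite{Pe}. With the measurement $\{D_m^{(k)},\id-D_m^{(k)}\}$ we obtain
\[
(1-\lambda)^{1+s}|F'|^s\le\prod_x\big(\tr V(x)^{1+s}\sigma^{-s}\big)^{NP_N(x)}.
\]
We take logarithms, divide by $sN$, and let $N\to\infty$ and then $s\to0$. The result is $R(U_k)\le\sum_xP(x)S(V(x)\|\sigma)$. For $\sigma=(1-\eta)\sum_xP(x)V(x)+\eta\,\id/\dim H_k$, the right side tends to $\chi(P;V)$ as $\eta\to0$. Hence $R(U_k)\le\uchi_k(P)$, and (b) is proved.

\medskip
For (a) we need five tools. The first is quoted from the literature.

\begin{lemma}[Operator Chernoff Bound, {\cite[Theorem 1.1]{Tr}}, cf.\ \cite{AWi}]\label{cher}
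Let $Y_1,\dots,Y_q$ be independent random operators on a $d$-dimensional space, with $0\le Y_i\le\id$ and $\|\sum_i\mathbb EY_i\|\le\mu$. For $a\ge\mu>0$ we have
\[
\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge a\Big\}\le d\,(e\mu/a)^a .
\]
\end{lemma}

In the next two lemmas, admissibility refers to the sets $\W_k(x)$ of one node.

\begin{lemma}[Concentration]\label{conc}
Split the positions of a word $u$ into consecutive intervals $I_1,\dots,I_q$. Let $A_j$ be a Hermitian operator on the positions $I_j$ with $\|A_j\|\le c$. Assume $\tr\omega A_j\ge a_j$ for all states $\omega$ admissible for $u_{I_j}$. Then, for $y>0$ and every $\rho$ admissible for $u$,
\[
\tr\rho\Big\{\sum_jA_j\le\sum_ja_j-y\Big\}\le\exp\Big(-\frac{y^2}{8qc^2}\Big).
\]
\end{lemma}

\begin{proof}
Measure the commuting observables $A_1,\dots,A_q$, with outcomes $Y_1,\dots,Y_q$. By (A2), $\mathbb E[Y_j|Y_1,\dots,Y_{j-1}]\ge a_j$. The martingale differences $Y_j-\mathbb E[Y_j|Y_1,\dots,Y_{j-1}]$ are bounded by $2c$ in absolute value. Azuma's inequality gives the claim.
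\end{proof}

\begin{lemma}[Tests for Single Words]\label{test}
Assume that all states in the sets $\W_k(x)$ are positive definite. Let $Q$ be a rational distribution with full support, and let $\tau<\uchi_k(Q)$. There are $b\in\mathbb N$ and $\gamma>0$ with the following property. For every multiple $n$ of $b$ with $\T_Q^n\neq\emptyset$ there are projectors $\Pi_k(u)$ on $H_k^{\otimes n}$, $u\in\T^n_Q$, such that
\begin{align}
\tr\rho\,\Pi_k(u)&\ge1-e^{-\gamma n}\quad\text{for all $\rho$ admissible for $u$},\label{t1}\\
\frac1{|\T^n_Q|}\sum_{u\in\T^n_Q}\Pi_k(u)&\le(n+1)^{|X|}e^{-n\tau}\,\id.\label{t2}
\end{align}
\end{lemma}

\begin{proof}
Let $V$ attain $\uchi_k(Q)$, and put $\sigma=\sum_xQ(x)V(x)$ and $d=\dim H_k$. If we move $V(x)$ towards $\omega\in\W_k(x)$, the derivative of $\chi(Q;V)$ is
\[
Q(x)\tr(\omega-V(x))(\log V(x)-\log\sigma).
\]
By minimality of $V$ it is nonnegative. Therefore
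\begin{equation}\label{kkt}
\tr\omega(\log V(x)-\log\sigma)\ge S(V(x)\|\sigma)\qquad\text{for all }\omega\in\W_k(x).
\end{equation}

Choose $b$ with $\eta:=\uchi_k(Q)-\frac db\log(b+1)-\tau>0$. Let $\mathcal P$ be the pinching with respect to the eigenspaces of $\sigma^{\otimes b}$, of which there are at most $(b+1)^d$. For $v\in X^b$ define
\[
A(v)=\log\mathcal P\big(V(v_1)\otimes\dots\otimes V(v_b)\big)-\log\sigma^{\otimes b}.
\]
The two terms commute, so
\begin{equation}\label{mean}
\sum_vQ^b(v)e^{A(v)}=\mathcal P(\sigma^{\otimes b})(\sigma^{\otimes b})^{-1}=\id .
\end{equation}
The pinching inequality \cite{Ha} states that $\mathcal P(Y)\ge(b+1)^{-d}Y$ for $Y\ge0$. Since the logarithm is operator monotone,
\[
A(v)\ge\sum_{i=1}^b(\log V(v_i)-\log\sigma)_i-d\log(b+1)\,\id,
\]
where the $i$th summand acts on position $i$. The $i$th marginal of a state $\omega$ admissible for $v$ lies in $\W_k(v_i)$. By (\ref{kkt}),
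\begin{equation}\label{low}
\tr\omega A(v)\ge\sum_{i=1}^bS(V(v_i)\|\sigma)-d\log(b+1).
\end{equation}

Split $u\in X^n$ into $n/b$ consecutive words of length $b$. Let $\Lambda(u)$ be the sum of the corresponding operators $A$, and put $\Pi_k(u)=\{\Lambda(u)>n\tau\}$. For $u\in\T^n_Q$ the right sides of (\ref{low}) add up to $n(\tau+\eta)$. Lemma \ref{conc} with $y=n\eta$ gives (\ref{t1}).

By (\ref{mean}) we have $\sum_{u\in X^n}Q^n(u)e^{\Lambda(u)}=\id$. Moreover, $\Pi_k(u)\le e^{-n\tau}e^{\Lambda(u)}$, and $|\T_Q^n|^{-1}\le(n+1)^{|X|}Q^n(u)$ for $u\in\T^n_Q$. This gives (\ref{t2}).
\end{proof}

In the following lemma, $T_m$ tests the candidate $m$, and $\Delta_{m,m'}$ stands for the outcome that $m$ is preferred to $m'$. No commutativity is assumed, and the preferences need not be transitive.

\begin{lemma}[Decoding by Pairwise Comparisons]\label{dec}
Let $T_m$ be finitely many projectors on a finite-dimensional Hilbert space, and write $T_m^\perp=\id-T_m$. For $m\ne m'$ let $\Delta_{m,m'}$ be Hermitian operators with $\Delta_{m,m'}+\Delta_{m',m}=\id$. There are operators $D_m\ge0$ with $\sum_mD_m\le\id$ such that, for every $m$ and every state $\rho$,
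\[
\sqrt{\tr\rho D_m}\ge\sqrt{\tr\rho T_m}-2\sqrt{\alpha}-2\sqrt{\beta},
\]
where
\[
\alpha=\sum_{m'\ne m}\tr\rho\,\Delta_{m',m}T_{m'}\Delta_{m',m},\qquad
\beta=\sum_{m'\ne m}\tr T_m^\perp\rho T_m^\perp\,\Delta_{m,m'}T_{m'}\Delta_{m,m'} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the external direct sum of the ranges of the $T_m$, and let $E_m$ be the projector onto its $m$th summand. Define a map $C$ into $\mathcal G$ by $Cv=(T_mv)_m$. The $(m',m)$ block of $CC^*$ is $T_{m'}T_m$. Let $\Gamma$ be the operator on $\mathcal G$ whose diagonal blocks are identities and whose other blocks are
\[
\Gamma_{m'm}=T_{m'}\Delta_{m,m'}T_m .
\]
For $m'\neq m$, the $(m',m)$ block of $\Gamma^*$ is $T_{m'}\Delta_{m',m}T_m$. Hence
\begin{equation}\label{gam}
\Gamma+\Gamma^*=\id+CC^* .
\end{equation}
This implies $\|z\|\,\|\Gamma z\|\ge\operatorname{Re}\langle z,\Gamma z\rangle\ge\frac12\|z\|^2$. So $\Gamma$ is invertible, and $\|\Gamma^{-1}\|\le2$. Equation (\ref{gam}) also implies
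\[
\Gamma\Gamma^*-CC^*=(\Gamma-\id)(\Gamma-\id)^*\ge0 .
\]
Thus $Z=\Gamma^{-1}C$ satisfies $ZZ^*\le\id$, i.e., $\|Z\|\le1$. We define $D_m=Z^*E_mZ$. Then $\sum_mD_m=Z^*Z\le\id$.

Let $\rho=|v\rangle\langle v|$ and $z=E_mCv$. The $m$th component of $Cv-\Gamma z$ is zero. For $m'\ne m$ the component is
\[
T_{m'}v-T_{m'}\Delta_{m,m'}T_mv=T_{m'}\Delta_{m',m}v+T_{m'}\Delta_{m,m'}T_m^\perp v .
\]
Therefore $\|Zv-z\|\le2\|Cv-\Gamma z\|\le2\sqrt\alpha+2\sqrt\beta$. The claim follows from $\|E_mZv\|\ge\|z\|-\|Zv-z\|$ and $\|z\|^2=\tr\rho T_m$. For a mixed state we apply the same computation to a purification, with all operators tensored with the identity.
\end{proof}

If the candidates are ordered and $\Delta_{m,m'}=\id$ for $m<m'$, then $E_mZ=T_mT_{m-1}^\perp\cdots T_1^\perp$. In this case the lemma yields the sequential decoder.

The last tool is combinatorial.

\begin{lemma}[Simultaneous Separation]\label{sep}
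Let $G_1,\dots,G_K$ be any graphs on $X$. Assume $R_l>0$ for all $l$ and $R(U_k)\le\Theta(G_k,P)$ for all $k$, and let $0<\theta<1$. Every neighborhood of $P$ contains a rational distribution $Q$ with full support for which there are $\delta>0$ and $n_1\in\mathbb N$ as follows. For all sufficiently large multiples $n$ of $n_1$ there is a map $f:M\to\T_Q^n$, with $|M_l|=\lceil e^{n\theta R_l}\rceil$, such that for every $k$
\begin{equation}\label{dist}
d_{G_k}(f(m),f(m'))\ge\delta n\quad\text{whenever $m\ne m'$ lie in the same $k$-slice.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{A common type.} Choose a rational $\epsilon\in(0,1)$ with $(1-\epsilon)^2>\theta$, and put $R'=(1-\epsilon)^2R$. In the given neighborhood choose a rational $Q$ with $Q(x)>(1-\epsilon)P(x)$ for all $x$.

Fix $k$. The number of types grows only polynomially. By the definition of $\Theta$ there are therefore a length $\nu$, a type $P'$ with $(1-\epsilon)P'\le Q$, and a $G_k$-independent subset of $\T^\nu_{P'}$ of size at least $e^{\nu(1-\epsilon)R(U_k)}$. For sufficiently divisible $n$, we concatenate $(1-\epsilon)n/\nu$ arbitrary words of this set and append a fixed word with letter counts $n(Q-(1-\epsilon)P')$. We obtain an $n_0$ such that, for all multiples $n$ of $n_0$ and all $k$, there is a $G_k$-independent set
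\[
B_k\subset\T^n_Q,\qquad|B_k|\ge e^{nR'(U_k)} .
\]

\emph{The induction.} Call a map $f:M\to\T^n_Q$ \emph{$k$-good} if it is injective on every slice of every node, and if for all $k'\le k$ it maps every $k'$-slice onto a $G_{k'}$-independent set. We prove for $k=0,\dots,K$:
\begin{itemize}
\item[$(*_k)$] For every $\vartheta\in(0,1)$ there are a length $n$ and a $k$-good map with $|M_l|\ge e^{n\vartheta R'_l}$ for all $l$.
\end{itemize}
A $k$-good map remains $k$-good when it is applied blockwise to sequences of tuples, and when the message sets are shrunk. So in $(*_k)$ we may replace $n$ by any multiple and take $|M_l|=\lceil e^{n\vartheta R'_l}\rceil$. With these sizes, and for large multiples $n$ of $n_0$, every $k'$-slice $F$ of every node $k'$ satisfies
\begin{equation}\label{small}
|F|\le2^Le^{n\vartheta R'(U_{k'})}\le|B_{k'}|/K .
\end{equation}
By (\ref{small}), each tuple shares a slice with fewer than $|\T^n_Q|$ other tuples. A greedy assignment of words proves $(*_0)$.

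Assume $(*_{k-1})$. Fix an integer $r$ with $rR'(U_k)>\log|X|$, and fix $\vartheta\in(0,1)$ and $t\in\mathbb N$. Let $f$ be $(k-1)$-good with the above sizes, where the length $n$ is a large multiple of $n_0$. Put $q=\lceil n^2|\T^n_Q|/|B_k|\rceil$. We claim that there are permutations $g_1,\dots,g_q$ of the positions such that
\begin{itemize}
\item[(i)] every $u\in\T^n_Q$ lies in $g_{c(u)}B_k$ for some index $c(u)$;
\item[(ii)] for every $u\in\T^n_Q$ and every $k$-slice $F$, the set $I(u,F)=\{s:u\in g_sf(F)\}$ has at most $n^3$ elements.
\end{itemize}
Choose the permutations independently and uniformly. For a given $u$, (i) fails with probability $(1-|B_k|/|\T_Q^n|)^q\le e^{-n^2}$. The number $|I(u,F)|$ is binomial, and by (\ref{small}) its mean is at most $2n^2$. By Lemma \ref{cher} with $d=1$, it exceeds $n^3$ with probability at most $(2e/n)^{n^3}$. There are $e^{O(n)}$ pairs $(u,F)$, so the claim holds for large $n$.

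For $(m^1,\dots,m^t)\in M^t$ define recursively
\[
s_1=1,\qquad u_i=g_{s_i}f(m^i),\qquad s_{i+1}=c(u_i)\qquad(i=1,\dots,t).
\]
Let $F_i$ be the $k$-slice containing $m^i$. Then $s_i\in I(u_i,F_i)$. Let $a_i\le n^3$ be the rank of $s_i$ in this set. For large $n$ we have
\[
qn^{3t}\le2n^{3t+2}|X|^n\le|B_k|^r ,
\]
so we can fix an injective encoding of $(s_{t+1},a_1,\dots,a_t)$ by $r$ words of $B_k$. The new code word consists of $u_1,\dots,u_t$, followed by these $r$ words. It has type $Q$. The new message sets are $M_l^t$, and the new slices are products of $t$ old slices.

Consider two distinct sequences $(m^i)$ and $(m'^i)$ in a slice of any node $k'$. Let $i$ be the first index with $m^i\ne m'^i$. Then $s_i=s_i'$, so $u_i$ and $u'_i$ are the images of $f(m^i)$ and $f(m'^i)$ under the same permutation. Hence they are distinct, and $d_{G_{k'}}(u_i,u_i')\ge1$ if $k'<k$.

Now consider two sequences in a slice of node $k$ whose code words have $d_{G_k}=0$. Their last $r$ blocks agree, because $B_k$ is independent. Thus $s_{t+1}=s'_{t+1}$, and $a_i=a_i'$ for all $i$. Suppose $s_{i+1}=s'_{i+1}$. Then $u_i$ and $u_i'$ both lie in the independent set $g_{s_{i+1}}B_k$, so $u_i=u_i'$. Since $F_i=F_i'$ and $a_i=a_i'$, we get $s_i=s_i'$. Then $f(m^i)=f(m'^i)$, and so $m^i=m'^i$. By downward induction the two sequences are equal.

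The new map is therefore $k$-good, with rates at least $\frac{t}{t+r}\vartheta R'_l$. As $r$ does not depend on $t$ or $\vartheta$, this proves $(*_k)$.

\emph{Linear distance.} Apply $(*_K)$ with $\vartheta(1-\epsilon)^2>\theta$. Let $n_1$ be the resulting length and $M_l'$ the message sets. By the Gilbert--Varshamov bound there is a $\delta'>0$ such that, for all large $p$ and all $l$, the set $(M_l')^p$ contains $\lceil e^{pn_1\theta R_l}\rceil$ words with pairwise Hamming distance at least $\delta'p$. We take these words as $M_l$ and apply the $K$-good map blockwise. Two distinct tuples in a $k$-slice differ in at least $\delta'p$ blocks, and each such block contributes at least one to $d_{G_k}$. This gives (\ref{dist}) with $n=pn_1$ and $\delta=\delta'/n_1$.
\end{proof}

\step{The random encoding technique}

We now prove (a). Let $R$ satisfy the inequalities of $\mathcal R(\W)$ for the distribution $P$. For each message of rate zero we use a one-element set, and we disregard the nodes which then have nothing to decode. So we may assume $R_l>0$ for all $l$. Fix $\theta\in(0,1)$ and $t\in\mathbb N$ with $\frac t{t+1}\theta R_l>R_l-\zeta$ for all $l$.

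Each node first applies the channel $\omega\mapsto(1-\kappa)\omega+\kappa\,\id/\dim H_k$, with $0<\kappa<1$, to each of its outputs. By (A1) this replaces the sets $\W_k(x)$ by their images, which consist of positive definite states. The map is injective, so $G_k$ does not change. By compactness, the new worst-case Holevo quantity is jointly continuous in $\kappa$ and the input distribution. For small $\kappa$ it exceeds $\theta R(U_k)$ on a neighborhood of $P$, for all $k$. From now on $\W_k$ and $\uchi_k$ refer to the new sets.

Take $Q$ in this neighborhood, $\delta$, and $f:M\to\T^n_Q$ from Lemma \ref{sep}. Choose $\tau_k$ with $\theta R(U_k)<\tau_k<\uchi_k(Q)$, and take the projectors $\Pi_k(u)$ from Lemma \ref{test}. Both lemmas apply to all large multiples $n$ of a fixed integer.

For each $m\in M$ choose a permutation $\pi(m)$ of the $n$ positions, independently and uniformly. For $u\in\T_Q^n$ the words $\pi(m)u$ are independent and uniform on $\T^n_Q$. A $k$-slice $F$ has at most $2^Le^{n\theta R(U_k)}$ elements. By (\ref{t2}), the expectation of $\sum_{m\in F}\Pi_k(\pi(m)u)$ is at most $\id$ for large $n$. By Lemma \ref{cher}, the norm of this sum exceeds $n^2$ with probability at most $(\dim H_k)^n(e/n^2)^{n^2}$. There are $e^{O(n)}$ triples $(k,F,u)$. For large $n$ we can therefore fix the permutations so that
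\begin{equation}\label{list}
\sum_{m\in F}\Pi_k(\pi(m)u)\le n^2\,\id\qquad\text{for all $k$, all $k$-slices $F$, and all }u\in\T^n_Q .
\end{equation}

The relay sends $\bm=(m^1,\dots,m^t)\in M^t$ in $t+1$ blocks. Let $m^0$ and $m^{t+1}$ be fixed elements of $M$ which are known to everyone. The blocks are, in the order of transmission,
\begin{equation}\label{word}
u_j(\bm)=\pi(m^{j+1})f(m^j),\qquad j=0,1,\dots,t .
\end{equation}

Fix a node $k$ and its side information, i.e., $k$-slices $F_1,\dots,F_t$. Its candidates are the elements of $F_1\times\dots\times F_t$. For a candidate $\bm$ and $1\le j\le t$ put
\[
T^{(j)}_\bm=\Pi_k(u_0(\bm))\otimes\dots\otimes\Pi_k(u_{j-1}(\bm)),\qquad T_\bm=T^{(t)}_\bm .
\]
The projector $T^{(j)}_\bm$ acts on the blocks before block $j$, depends only on $m^1,\dots,m^j$, and satisfies $T_\bm\le T_\bm^{(j)}$. The message $m^j$ occurs only in its last factor. We sum over $m^j$ using (\ref{list}), then over $m^{j-1}$, and so on. This gives
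\begin{equation}\label{tree}
\sum_{m^1\in F_1,\dots,m^j\in F_j}T^{(j)}_\bm\le n^{2j}\,\id .
\end{equation}

In the error analysis, $\bm$ is the transmitted candidate, and $\rho$ is any state at node $k$ which is admissible for its code word. We write $\gamma$ for a positive constant, independent of $n$, which is small enough for all nodes.

\step{Analysis of errors of the first kind}

An error of the first kind is the rejection of $\bm$ by its own test. By (A2) with $E=\id$, the marginal of $\rho$ on block $j$ is admissible for $u_j(\bm)$. By (\ref{t1}) and the union bound for commuting projectors,
\begin{equation}\label{first}
\tr\rho\,T_\bm^\perp\le te^{-\gamma n}.
\end{equation}

\step{Analysis of errors of the second kind}

An error of the second kind occurs when another candidate passes its test and is preferred to $\bm$. We first define the comparisons.

If $x$ and $x'$ are distinct and nonadjacent in $G_k$, then $\W_k(x)$ and $\W_k(x')$ are disjoint compact convex sets. By strict separation we can choose Hermitian operators $O_{x,x'}=-O_{x',x}$ with $\tr\omega O_{x,x'}\ge1$ on $\W_k(x)$ and $\tr\omega O_{x,x'}\le-1$ on $\W_k(x')$. For all other pairs put $O_{x,x'}=0$. For $u,u'\in X^n$ let $O(u,u')=\sum_i(O_{u_i,u_i'})_i$ and
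\[
\Delta(u,u')=\{O(u,u')>0\}+\tfrac12\{O(u,u')=0\}.
\]
Then $\Delta(u,u')+\Delta(u',u)=\id$ and $0\le\Delta(u',u)\le\{O(u,u')\le0\}$. If $d_{G_k}(u,u')\ge\delta n$, then Lemma \ref{conc}, with intervals of length one and $y=\delta n$, gives
\begin{equation}\label{duel}
\tr\omega\,\Delta(u',u)\le e^{-\gamma n}\qquad\text{for all $\omega$ admissible for $u$}.
\end{equation}

For two distinct candidates $\bm,\bm'$ let $j=j(\bm,\bm')$ be the \emph{largest} index with $m^j\ne m'^j$. We define
\[
\Delta_{\bm,\bm'}=\Delta(u_j(\bm),u_j(\bm')),\qquad\text{acting on block }j .
\]
By (\ref{word}), the two words are the images of $f(m^j)$ and $f(m'^j)$ under the same permutation. By (\ref{dist}), the bound (\ref{duel}) applies to them.

The operator $T^{(j)}_{\bm'}$ acts on earlier blocks than $\Delta_{\bm,\bm'}$, so the two commute. Together with $T_{\bm'}\le T^{(j)}_{\bm'}$ this gives
\begin{equation}\label{sand}
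\Delta_{\bm',\bm}T_{\bm'}\Delta_{\bm',\bm}\le T^{(j)}_{\bm'}\otimes\Delta_{\bm',\bm},\qquad
\Delta_{\bm,\bm'}T_{\bm'}\Delta_{\bm,\bm'}\le T^{(j)}_{\bm'} .
\end{equation}
Now we use the causality of the jammer. By (A2) with $E=T^{(j)}_{\bm'}$, and by (\ref{duel}),
\begin{equation}\label{causal}
\tr\rho\,\big(T^{(j)}_{\bm'}\otimes\Delta_{\bm',\bm}\big)\le e^{-\gamma n}\tr\rho\,T^{(j)}_{\bm'} .
\end{equation}
(If the trace on the right is zero, both sides vanish.) A candidate $\bm'$ with $j(\bm,\bm')=j$ is determined by $m'^1,\dots,m'^j$. Hence (\ref{tree}) yields
\begin{equation}\label{total}
\sum_{\bm'\ne\bm}T_{\bm'}^{(j(\bm,\bm'))}\le tn^{2t}\,\id .
\end{equation}
By (\ref{first}) and (\ref{sand})--(\ref{total}), the quantities of Lemma \ref{dec} satisfy
\begin{equation}\label{second}
\alpha\le tn^{2t}e^{-\gamma n},\qquad\beta\le tn^{2t}\tr\rho\,T_\bm^\perp\le t^2n^{2t}e^{-\gamma n}.
\end{equation}

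\step{Definition of the code}

The message sets are $M_1^t,\dots,M_L^t$, and the encoder is (\ref{word}). For each value of its side information, node $k$ uses the operators $D_\bm$ which Lemma \ref{dec} assigns to the $T_\bm$ and $\Delta_{\bm,\bm'}$. They do not depend on $\rho$. By (\ref{first}) and (\ref{second}),
\[
\sqrt{\tr\rho D_\bm}\ge1-te^{-\gamma n}-4tn^te^{-\gamma n/2}\ge1-5tn^te^{-\gamma n/2}.
\]
This holds for all nodes, all messages, and all admissible states. So the maximal error is at most $10tn^te^{-\gamma n/2}$, where $t$ and $\gamma$ do not depend on $n$. The length is $(t+1)n$, and the rates are at least $\frac t{t+1}\theta R_l>R_l-\zeta$.

For an arbitrary large $N$ we take the largest permitted $n$ with $(t+1)n\le N$. We append a bounded number of fixed letters, whose outputs the nodes ignore. This proves (a) and completes the proof of Theorem \ref{main}.\hfill$\square$

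\medskip
In the following cases the region has a single-letter form.

\begin{corollary}\label{single}
Consider the setting of Theorem \ref{main}.
\begin{itemize}
\item[(a)] If any two of the sets $\W_k(x)$, $x\in X$, are equal or disjoint, then the condition for node $k$ is $R(U_k)\le\uchi_k(P)$. In particular, the region of Lemma \ref{old} is also the capacity region with maximal error.
\item[(b)] If $G_k$ is perfect, then the condition for node $k$ is
\[
R(U_k)\le\min\big\{\uchi_k(P),\ \max H(\xi|Y)\big\}.
\]
Here $H(\xi|Y)$ is the conditional Shannon entropy. The maximum is over all pairs in which $\xi$ has distribution $P$ and $Y$ is a random independent set of $G_k$ containing $\xi$. This applies to every channel with $|X|\le4$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), $G_k$ is a disjoint union of cliques. Let $h$ be the entropy of the distribution which $P$ induces on the cliques. If we choose $V$ constant on each clique, we see that $\uchi_k(P)\le h$. Let $P_n\to P$ be types. For every sequence of cliques which arises from a word of type $P_n$, choose one such word. These $e^{n(h+o(1))}$ words form an independent set, so $\Theta(G_k,P)\ge h$.

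For a perfect graph it is known that $\Theta(G,P)=\max H(\xi|Y)$, which is the entropy of $P$ minus K\"orner's graph entropy (cf.\ \cite{CKLMS} and \cite{Ma}). Every graph with at most four vertices is perfect. This gives (b).
\end{proof}

\begin{corollary}\label{zero}
Assume that there is no jammer, and let $W_1,\dots,W_K$ be the marginal channels. Let $G_k^0$ join distinct letters $x,x'$ if $\tr W_k(x)W_k(x')>0$. The set of rate tuples which are achievable with error exactly zero is
\[
\bigcup_P\big\{R\in[0,\infty)^L:\ R(U_k)\le\Theta(G^0_k,P)\text{ for }k=1,\dots,K\big\}.
\]
\end{corollary}

\begin{proof}
A family of states can be distinguished without error if and only if their supports are pairwise orthogonal. So an encoder admits zero-error decoders if and only if, for every $k$, it maps each $k$-slice injectively onto a $G_k^0$-independent set. After removing the messages of rate zero, achievability follows from Lemma \ref{sep} and padding. For the converse, the selection of $P_N$ and $F'$ in the proof of Theorem \ref{main}(b) gives $G_k^0$-independent sets of a common type $P_N\to P$, with asymptotic rates at least $R(U_k)$.
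\end{proof}

For $L=1$, Corollary \ref{zero} is the theorem of \cite{GKV} for a finite family of undirected graphs.

\begin{remark}
Each of the two terms in Theorem \ref{main} can be the smaller one. Consider bidirectional relaying with $X=\mathbb Z_5$ and $H_1=H_2=\mathbb C^5$. Let $0\le q_k<1$, and let $\W_k(x)$ consist of the states $(1-q_k)\omega+q_k\,\id/5$ with $\omega$ supported on the span of $|x\rangle$ and $|x+1\rangle$.

Then $G_k$ is the pentagon. By \cite{Lo}, $\Theta(G_k,P)\le\frac12\log5$. Concatenations of the words $(x,2x)$ show that equality holds for the uniform distribution.

Let $s(q)$ be the entropy of $(\frac12-\frac{3q}{10},\frac12-\frac{3q}{10},\frac q5,\frac q5,\frac q5)$. Then $s(q_k)$ is the largest entropy in $\W_k(x)$, so $\uchi_k(P)\le\log5-s(q_k)$. For the uniform distribution, convexity of $\chi$ in $V$ allows us to choose the minimizer covariant under cyclic shifts and diagonal. Its average output is $\id/5$, so equality holds here as well. The capacity region is thus the rectangle
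\[
R_k\le\min\{\tfrac12\log5,\ \log5-s(q_k)\},\qquad k=1,2 .
\]
Since $s(0)=\log2<\frac12\log5$, weak depolarizing noise costs no rate at all. For $q_k$ near one, the Holevo term is the smaller one.
\end{remark}

\begin{remark}
The condition $\varepsilon<\frac12$ in Theorem \ref{main}(b) cannot be relaxed in general. Take one classical receiver and $X=\{0,1,2\}$, and let the jammer output any letter other than the input. The graph is complete, so $\mathcal R(\W)=\{0\}$. However, there are codes of positive rate in which any three words take three different values at some position (cf.\ \cite{El}). Every output is then compatible with at most two code words, and a fair coin toss gives maximal error at most $\frac12$.
\end{remark}

\begin{remark}
Theorem \ref{main} does not cover a jammer with a power constraint, or a relay which sends entangled code words. It also requires each node to decode every message which it does not know. Without this requirement, the problem contains the general broadcast channel.
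\end{remark}

\end{document}
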